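\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\given{{\hskip1pt|\hskip1pt}}
\def\argmax{\mathop{\rm argmax}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Joint likelihood strategies for machine learning and a complete description of admissible recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The article determines which supervised classification strategies cannot be improved on all models at once, when the models are all distributions or form an exponential family on a finite set.
These strategies are characterized by a finite geometric test and by a weighted maximum likelihood form that includes the object being recognized.
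It follows that conventional maximum likelihood learning can, as a rule, be improved without loss on any distribution, and that a kernel strategy is admissible for all sample lengths exactly when its kernel is positive semidefinite.
\end{abstract}

\section{Introduction}
A learning method is hard to defend if another method uses the same sample, is never worse and is sometimes better.
Schlesinger and Vodolazskiy \cite{SV} showed that on a finite set of models a strategy can be improved on every model exactly when it is not Bayesian.
They also asserted, without proof, that maximum likelihood learning is almost never Bayesian.
Their theorem, like the complete class theorems of Wald \cite{Wald} and Brown \cite{Brown}, describes good strategies through the existence of prior weights.
It does not say how to recognize such a strategy when the models form a continuum.
If all distributions are allowed, the no-free-lunch theorems \cite{Wolpert} might even suggest that no sensible method can be improved everywhere.
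Two examples show otherwise.

\begin{example}\label{exMean}
Let the signal $x$ be real, the state be $y=\pm1$, and the learning sample have $4$ elements.
For equiprobable Gaussian states with unit variance, maximum likelihood learning chooses the state whose sample mean is nearer to $x$.
Let $I_0,I_1,I_2$ be the intervals of radius $1/4$ around $0$, $1$ and $10$.
Suppose that the sample has one element of each state in $I_0$ and that its other two elements have the same state $y$.
If both lie in $I_1$ and $x\in I_2$, the decision is $y$.
If one lies in $I_1$, the other in $I_2$, and $x\in I_1$, the decision is $-y$.

Let us reverse the decision in these two situations.
For any distribution $P$ put $p_j^y=P(I_j\times\{y\})$.
The probability of a correct decision grows by
\begin{multline*}
p_0^+p_0^-\sum_{y}\big[12(p_1^y)^2(p_2^{-y}-p_2^y)+24\,p_1^yp_2^y(p_1^y-p_1^{-y})\big]\\
=12\,p_0^+p_0^-\,(p_1^+-p_1^-)^2\,(p_2^++p_2^-).
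\end{multline*}
This is never negative, whether $P$ is Gaussian or not.
\end{example}

\begin{example}\label{exWindow}
The window strategy takes a majority vote among the sample elements within distance $1$ of $x$.
Take four elements in state $+1$ at $0$, four in state $-1$ at $0.6$, and four in state $+1$ at $1.2$.
Let the strategy recognize one element from the other eleven, and replace the state of that element by the decision.
An element at $0$ becomes $-1$, and so does an element at $1.2$.
After that an element at $0.6$ becomes $+1$.

Let $\alpha$ be the product of the probabilities of small neighbourhoods of $(0,+1)$, $(0.6,-1)$, $(1.2,+1)$, and let $\beta$ be the same product with opposite states.
Reversing these three decisions and their mirror images with suitable small probabilities lowers the risk by a positive multiple of
$$\alpha^4-\alpha^3\beta+\beta^4-\beta^3\alpha=(\alpha-\beta)(\alpha^3-\beta^3)\ge0 .$$
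\end{example}

In both examples the strategy, applied repeatedly to its own data, drives certain extreme data sets into the inner part of their convex hull.
We call this a trap, and prove that \emph{a trap is the only reason for which a strategy can be improved on all distributions}.
The same holds within every exponential family on a finite set.
A strategy without traps is Bayesian with a prior of full support.
It also maximizes a weighted likelihood of the sample together with the current object.
We then apply the criterion to maximum likelihood and kernel strategies.

The closest earlier results are the following.
Birnbaum \cite{Birnbaum} and Stein \cite{Stein} connected admissibility of tests with convexity of their acceptance regions, and we borrow their device of sending natural parameters to infinity.
Ellison \cite{Ellison} and Kiefer and Schwartz \cite{KS} proved admissibility of joint likelihood classification in Gaussian models.
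Bleakley and Ramdas \cite{BR} improved on a coin toss for every pair of distinct class distributions, with a gain that is a square, as in Example~\ref{exMean}.
The graph used below is a version of the one-inclusion graph of Haussler, Littlestone and Warmuth \cite{HLW}.

\section{Basic definitions}
Let the set $X$ of signals be finite or a Borel subset of $\mathbb R^d$, let the set $Y$ of states be finite, and let $Z=X\times Y$.
A model is a probability distribution $P$ on $Z$.
The learning sample $s$ consists of $n$ pairs $(x_i,y_i)$.
These pairs and the current pair $(x,y)$ are independent with distribution $P$.

\begin{definition}
A strategy is a measurable function $q(y\given x,s)\ge0$ with $\sum_yq(y\given x,s)=1$.
Its risk is the probability of a wrong decision,
$$R(q,P)=1-\iint q(y\given x,s)\,dP^n(s)\,dP(x,y).$$
\end{definition}
Averaging over the orderings of $s$ does not change the risk, so we assume that strategies do not depend on the ordering.

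\begin{definition}
A strategy $q$ is improper for a set of models if some strategy $q'$ satisfies $R(q',P)\le R(q,P)$ on the whole set, with strict inequality for at least one model.
Otherwise $q$ is admissible.
\end{definition}
In \cite{SV} strict inequality is required for every model.
That is impossible here, because all strategies have the same risk when the state is uniform and independent of the signal.

A \emph{collection} is a multiset of $n+1$ pairs.
We identify a multiset $u$ with its vector of counts $u(z)$, $z\in Z$, so that multisets can be added and $s+(x,y)$ is a collection.
Let $M(u)$ be the number of orderings of $u$, and let $p^u=\prod_zp(z)^{u(z)}$.
For finite $X$,
\begin{equation}\label{poly}
1-R(q,p)=\sum_{s,x,y}M(s)\,q(y\given x,s)\,p^{s+(x,y)} .
\end{equation}

\begin{definition}
The graph of a strategy $q$ has the collections as its nodes.
It has an arrow $s+(x,y)\to s+(x,y')$ whenever $y'\ne y$ and $q(y'\given x,s)>0$.
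\end{definition}
The next two definitions apply to any directed graph whose nodes are points of a real vector space.
Extreme points of a finite set are the vertices of its convex hull.

\begin{definition}
A finite non-empty set $U$ of nodes is a trap if from every extreme point of $U$ a directed path leads to a non-extreme point of $U$.
The path may pass outside $U$.
\end{definition}

\begin{definition}
A potential is a real function $V$ on the nodes that does not decrease along any arrow.
It is strictly convex if $V(t)<\sum_i\lambda_iV(t_i)$ whenever a node $t$ is a convex combination $\sum_i\lambda_it_i$ of other nodes.
\end{definition}

\section{Traps and admissible strategies}
In this section $X$ is finite, $T:Z\to\mathbb R^r$ is an arbitrary function, and the models are
\begin{equation}\label{family}
p_\xi(z)=\exp\big(\langle\xi,T(z)\rangle-\psi(\xi)\big),\qquad \xi\in\mathbb R^r,
\end{equation}
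where $\psi$ is the normalizing term.
This covers conditionally independent features, Markov random fields, and logistic models with an unrestricted positive distribution of the signal.
If $T(z)$ is the indicator vector of $z$, it gives all positive distributions.

For a collection $u$ put $T(u)=\sum_zu(z)T(z)$, and let $\mathcal T$ be the finite set of these points.
We make $\mathcal T$ a graph by drawing $T(u)\to T(v)$ for every arrow $u\to v$ of the strategy.
The number $p_\xi^u$ depends only on $t=T(u)$, and we write it as
$$p_\xi^t=\exp\big(\langle\xi,t\rangle-(n+1)\psi(\xi)\big).$$

\begin{theorem}\label{main}
For any strategy $q$ the following statements are equivalent.
\begin{itemize}
\item[(A)] The strategy is admissible for the family (\ref{family}).
\item[(B)] The graph $\mathcal T$ has no trap.
\item[(C)] The graph $\mathcal T$ has a strictly convex potential.
\item[(D)] There are a finite set $\Theta\subset\mathbb R^r$ and weights $\tau(\xi)>0$ such that $q$ makes only decisions
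\begin{equation}\label{joint}
y^*\in\argmax_{y\in Y}\ \max_{\xi\in\Theta}\ \tau(\xi)\,p_\xi(x,y)\prod_{i=1}^np_\xi(x_i,y_i),
\end{equation}
and no $\xi\in\Theta$ maximizes $\tau(\xi)p_\xi^t$ for two different $t\in\mathcal T$.
\item[(E)] The strategy minimizes $\int R(q,p_\xi)\,d\pi(\xi)$ for some prior $\pi$ that gives positive mass to every non-empty open subset of $\mathbb R^r$.
\end{itemize}
If they fail, some strategy is no worse than $q$ for all $\xi$ and is strictly better for all $\xi$ outside finitely many hyperplanes.
\end{theorem}

\begin{proof}
The theorem follows from five propositions.

\medskip\noindent
Proposition 1. A trap gives the improvement described in the last sentence of the theorem. In particular, (A) implies (B).\\
Proposition 2. (B) implies (D).\\
Proposition 3. (D) implies (C), and (C) implies (B).\\
Proposition 4. (B) implies (E).\\
Proposition 5. (E) implies (A).

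\medskip\noindent
Proof of Proposition 1.
Let $U$ be a trap and $U^*$ the set of its extreme points.
For each $t\in U^*$ fix a path to a non-extreme point $f(t)\in U$, and write $f(t)$ as a convex combination
$$f(t)=\sum_{t'\in U^*}\lambda(t,t')\,t'.$$
The matrix $\lambda$ is stochastic, so it has a stationary distribution $c$.
Put
\begin{equation}\label{gain}
G(p_\xi)=\sum_{t\in U^*}c(t)\big[p_\xi^t-p_\xi^{f(t)}\big].
\end{equation}
Convexity of the exponential function gives $p_\xi^{f(t)}\le\sum_{t'}\lambda(t,t')p_\xi^{t'}$, and hence
$$G(p_\xi)\ge\sum_tc(t)p_\xi^t-\sum_{t,t'}c(t)\lambda(t,t')p_\xi^{t'}=0 .$$
Every row of $\lambda$ has at least two positive entries.
So the inequality is strict when the numbers $\langle\xi,t\rangle$, $t\in U^*$, are distinct, which holds outside finitely many hyperplanes.

It remains to realize $G$ as a decrease of risk.
Each arrow on the path from $t$ to $f(t)$ is the image of some arrow $s+(x,y)\to s+(x,y')$.
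Subtract $\varepsilon c(t)/M(s)$ from $q(y'\given x,s)$ and add it to $q(y\given x,s)$.
Do this for all arrows of all the paths.
Only positive probabilities are reduced, so for small $\varepsilon>0$ the result $q'$ is a strategy.
By (\ref{poly}), one such transfer lowers the risk by $\varepsilon c(t)\big[p_\xi^{s+(x,y)}-p_\xi^{s+(x,y')}\big]$.
These terms telescope along each path, and therefore $R(q,p_\xi)-R(q',p_\xi)=\varepsilon G(p_\xi)$.

\medskip\noindent
Proof of Proposition 2.
Let $U\subset\mathcal T$ be non-empty.
As $U$ is not a trap, it has an extreme point $t$ from which no non-extreme point of $U$ can be reached.
Let $C$ consist of $t$ and all points of $U$ reachable from $t$.
All points of $C$ are extreme in $U$, and no arrow leads from $C$ to $U\setminus C$.

Start with $U=\mathcal T$, remove $C$, and repeat until nothing is left.
Number the removed sets $C_1,\dots,C_k$ in reverse order of removal, and put $U_j=C_1\cup\dots\cup C_j$.
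Then the points of $C_j$ are extreme in $U_j$, and an arrow from $C_j$ ends in some $C_i$ with $i\ge j$.

We construct a function $V$ that equals a constant $V_j$ on $C_j$, with $V_1<\dots<V_k$, and vectors $\xi_t$ such that
\begin{equation}\label{exposed}
V(t')>V(t)+\langle\xi_t,t'-t\rangle\qquad\text{for all } t'\ne t \text{ in }\mathcal T.
\end{equation}
Take $V_1=0$, and suppose that $V_1,\dots,V_j$ are chosen.
A point $t\in C_j$ is extreme in $U_j$, so some $\zeta$ satisfies $\langle\zeta,t'-t\rangle<0$ for all other $t'\in U_j$.
A large multiple $\xi_t$ of $\zeta$ satisfies (\ref{exposed}) for these $t'$.
Now take $V_{j+1}$ greater than all numbers $V(t)+\langle\xi_t,t'-t\rangle$ with $t\in U_j$ and $t'\in\mathcal T$.
This gives $V_{j+1}>V_j$ and secures (\ref{exposed}) for $t\in U_j$ and $t'\notin U_j$.

The function $V$ is a potential.
Equivalently, $q$ chooses only states that maximize $V(T(s+(x,y)))$.
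By (\ref{exposed}) the vectors $\xi_t$ are distinct.
Let $\Theta$ consist of them, and put
$$\log\tau(\xi_t)=V(t)-\langle\xi_t,t\rangle+(n+1)\psi(\xi_t).$$
Then (\ref{exposed}) says that $\max_{\xi\in\Theta}\tau(\xi)p_\xi^t=e^{V(t)}$ and that $\xi_t$ is the only maximizer. This is (D).

\medskip\noindent
Proof of Proposition 3.
Under (D) the function $V(t)=\max_{\xi\in\Theta}\log(\tau(\xi)p_\xi^t)$ is a potential.
Let $t=\sum_i\lambda_it_i$ be a convex combination of other nodes, and let $\xi$ be a maximizer for $t$.
It is a maximizer for no $t_i$, so
$$V(t)=\sum_i\lambda_i\log\big(\tau(\xi)p_\xi^{t_i}\big)<\sum_i\lambda_iV(t_i).$$
This is (C).
Under (C), every point that maximizes $V$ on a finite set $U$ is extreme in $U$.
Any point of $U$ reachable from it also maximizes $V$ and so is extreme too.
Hence $U$ is not a trap.

\medskip\noindent
Proof of Proposition 4.
Take the potential $V$ and the vectors $\xi_t$ of (\ref{exposed}).
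The square matrix
$$E_L(t',t)=\exp\Big(L\big[V(t)+\langle\xi_t,t'-t\rangle-V(t')\big]\Big)$$
tends to the identity as $L\to\infty$.
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$.
For a large $L$, and then a small $\delta>0$, the linear system
$$\sum_tE_L(t',t)\,b(t)=1-\delta e^{-LV(t')}\int p_\xi^{t'}\,d\gamma(\xi),\qquad t'\in\mathcal T,$$
has a solution with all $b(t)>0$.
Multiply the equation for $t'$ by $e^{LV(t')}$.
The number $e^{LV(t')}E_L(t',t)$ equals $p_{L\xi_t}^{t'}$ times a positive factor that depends only on $t$.
Thus $\delta\gamma$, together with positive masses at the points $L\xi_t$, is a finite measure $\pi$ for which
$$\int p_\xi^t\,d\pi(\xi)=e^{LV(t)}\qquad\text{for all }t\in\mathcal T .$$
By (\ref{poly}), every strategy $q'$ satisfies
$$\int\big(1-R(q',p_\xi)\big)\,d\pi(\xi)=\sum_{s,x}M(s)\sum_yq'(y\given x,s)\,e^{LV(T(s+(x,y)))}.$$
The strategy $q$ maximizes every inner sum. Normalizing $\pi$ gives (E).

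\medskip\noindent
Proof of Proposition 5.
If $q'$ is nowhere worse than $q$, then $R(q,p_\xi)-R(q',p_\xi)$ is a continuous non-negative function of $\xi$ whose $\pi$-integral is not positive.
It therefore vanishes identically.
\end{proof}

Three ingredients of this proof have counterparts elsewhere.
The gain (\ref{gain}) is a sum of the arithmetic-geometric forms studied by Reznick \cite{Reznick}.
Proposition 2 is akin to the construction of concave utilities on finite sets by Richter and Wong \cite{RW}.
Proposition 4 rests on the fact that convex functions describe moment sequences on a logarithmic scale \cite[Theorem 4.2]{BRSVY}.

The theorem shows that admissibility depends only on which decisions have positive probability.
It has three further consequences.

\begin{corollary}\label{consequences}
For the family (\ref{family}) the following statements hold.
\begin{itemize}
\item[(i)] For every strategy there is a strategy of the form (D) that is nowhere worse.
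\item[(ii)] Every strategy that maximizes $\sup_{\xi}p_\xi(x,y)\prod_ip_\xi(x_i,y_i)$ over $y$ is admissible, however it resolves ties.
\item[(iii)] For rational $T$, admissibility can be decided in time polynomial in the size of the tables of $q$ and $T$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The strategies that are nowhere worse than the given one form a compact set.
A minimizer of $\int R\,d\gamma$ on this set is admissible.

(ii) Let $h(\mu)$ be the greatest entropy of a distribution on $Z$ under which $T$ has mean $\mu$.
It is strictly concave because entropy is.
Since $\psi$ is the convex conjugate of $-h$, we have $\sup_\xi\log p_\xi^t=-(n+1)h(t/(n+1))$.
This is a strictly convex potential.

(iii) Run the removal procedure of Proposition 2.
Each of its at most $|\mathcal T|$ rounds needs only reachability in a graph and linear programs for extreme points.
If a round is impossible, the remaining set is a trap. Otherwise (D) holds.
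\end{proof}

Statement (iii) contrasts with the problem of comparing two given strategies, which is coNP-hard over all distributions already for $n=3$ and $Y=\{\pm1\}$.
Indeed, let $(A_{ij})_{i,j\ge1}$ be a symmetric matrix.
Change a fair coin by adding $\varepsilon yy'A_{ij}$ to $q(y\given x_0,s)$ for $s=(x_0,y')+(x_i,+1)+(x_j,+1)$.
The risk falls by
$$3\varepsilon\big(p(x_0,+1)-p(x_0,-1)\big)^2\sum_{i,j}A_{ij}\,p(x_i,+1)\,p(x_j,+1).$$
This is always non-negative exactly when $A$ is copositive, and testing copositivity is coNP-hard \cite{MK}.

\section{Strategies for arbitrary distributions}
We now allow infinite $X$ and return to the graph of collections.
The restriction of a strategy to a finite set $F\subset X$ is obtained by taking all signals in $F$.
Theorem~\ref{main} applies to it with $T(u)=u$.

\begin{theorem}\label{all}
A strategy is admissible for the set of all distributions if and only if its graph has no trap.
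This holds if and only if its restriction to every finite set satisfies (A)--(E).
\end{theorem}
\begin{proof}
Arrows do not change signals, so a trap and its paths involve a finite set $F$ of signals.
This gives the second equivalence.

Given a trap, make the transfers of Proposition 1 and leave all other values of $q$ unchanged.
For every $P$ the risk falls by $\varepsilon G(p)$, where $p(z)=P(\{z\})$ for $z\in F\times Y$.
Here $G$ is a non-zero homogeneous polynomial.
It is non-negative on positive distributions, and hence for all $p\ge0$.
So $q$ is improper.

Suppose that there is no trap and that $q'$ is nowhere worse than $q$.
By Theorem~\ref{main}, the polynomials (\ref{poly}) of $q$ and $q'$ coincide for every $F$.
For $u=z_0+\dots+z_n$ with $z_i=(x_i,y_i)$ put
$$\Phi_q(u)=\frac1{n+1}\sum_{i=0}^nq(y_i\given x_i,u-z_i).$$
By symmetry, $1-R(q,P)=\int\Phi_q\,dP^{n+1}$.
In particular, the coefficient of $p^u$ in (\ref{poly}) is $M(u)\Phi_q(u)$.
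Thus $\Phi_q=\Phi_{q'}$, and the two risks agree for every $P$.
\end{proof}

\begin{corollary}\label{convex}
Let $V$ be a convex function of the counts with values in $[-\infty,\infty)$.
Let a strategy maximize $V(s+(x,y))$ over $y$ and, among the maximizers, choose only states with the greatest count $s(x,y)$.
Then it is admissible for the set of all distributions.
\end{corollary}
\begin{proof}
We have $\|s+(x,y)\|^2=\|s\|^2+2s(x,y)+1$.
So the pair $(V(u),\|u\|^2)$ does not decrease lexicographically along arrows.
In a trap, its maximum would therefore be attained at a non-extreme point $u=\sum_i\lambda_iu_i$, where $\lambda_i>0$ and the $u_i$ are extreme.
Convexity forces $V(u_i)=V(u)$ for all $i$.
Hence $\|u_i\|^2\le\|u\|^2$ for all $i$, which contradicts strict convexity of the squared norm.
\end{proof}
The corollary applies to $V(u)=\log\sup_\theta\tau(\theta)\prod_zp(z;\theta)^{u(z)}$ for any family of densities and any weights, provided that the supremum is finite.

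The improvement in Theorem~\ref{all} is strict only for distributions with atoms.
To treat densities, let $X$ be open in $\mathbb R^d$.
Write $(\tilde x,\tilde s)\to(x,s)$ when each of the $n+1$ signals is displaced separately by a vector that tends to zero, possibly being zero, and the states are kept.

\begin{definition}
For $y'\ne y$, the pair $s+(x,y)\to s+(x,y')$ is a stable arrow if $\liminf q(y'\given\tilde x,\tilde s)>0$, and a limit arrow if $\limsup q(y'\given\tilde x,\tilde s)>0$.
A trap in the graph of stable arrows is a stable trap.
\end{definition}

\begin{theorem}\label{dens}
(i) Let $q$ have a stable trap with signal set $F$ and gain polynomial $G$.
There are disjoint balls $B_x$ around the points $x\in F$ and a number $\varepsilon>0$ such that, for any Borel sets $A_x\subset B_x$, some strategy $q'$ satisfies
$$R(q,P)-R(q',P)=\varepsilon G(p)\ge0,\qquad p(x,y)=P(A_x\times\{y\}),$$
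for every distribution $P$.
In particular, $q$ is improper for the set of distributions with densities.

(ii) If the graph of limit arrows has no trap, then $q$ is admissible for the set of distributions with densities.
\end{theorem}
\begin{proof}
(i) Choose the balls so that the probabilities of the finitely many decisions used in the paths stay bounded away from zero while the signals move in their balls.
When all $n+1$ signals lie in $\bigcup_xA_x$, replace them by the centres of their balls to obtain some $(x,s)$, and make the transfers that Proposition 1 prescribes for $(x,s)$.
The sample and the current pair are mapped to $s$ and $(x,y)$ with probability $M(s)p^{s+(x,y)}$.
So the computation of the gain is unchanged.
For $A_x=B_x$, every distribution $p$ on $F\times Y$ comes from a density.

(ii) Suppose that $q'$ improves $q$ on distributions with densities.
Then $\Phi=\Phi_{q'}-\Phi_q$ is non-zero on a set of positive Lebesgue measure.
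Choose a Lebesgue point $(z_0,\dots,z_n)$ of $\Phi$ with distinct signals at which $\Phi\ne0$.
Let $F$ be the set of its signals and $u=z_0+\dots+z_n$.

Average $q$ and $q'$ over independent displacements of all signals, uniform in $[-\rho,\rho]^d$.
This gives strategies $q_\rho$ and $q'_\rho$ on $F$.
Their risks are risks of $q$ and $q'$ on distributions with densities, so $q'_\rho$ is nowhere worse than $q_\rho$.
Along a sequence $\rho\to0$ they converge to strategies $q_0$ and $q_0'$ with the same property.
The coefficient of $p^u$ in $R(q_0,p)-R(q'_0,p)$ is $(n+1)!\,\Phi(u)\ne0$.
So $q_0$ is improper and has a trap.
Every arrow of $q_0$ is a limit arrow of $q$, which is a contradiction.
\end{proof}
When the probabilities $q(y\given x,s)$ are continuous in the signals, the three kinds of arrows coincide.
The trap criterion is then exact for densities as well.

\section{Maximum likelihood strategies}
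We turn to the assertion of \cite{SV} about conventional maximum likelihood learning, which estimates the model from the sample alone and then treats the estimate as true.
From now on $Y=\{\pm1\}$ and $X$ is open in $\mathbb R^d$.
Decisions in case of a tie, or when the estimate is undefined, may be arbitrary.

\begin{definition}
A strategy is strongly improper if another strategy is no worse on any distribution and is strictly better on every distribution whose densities $p(x,+1)$ and $p(x,-1)$ are positive and differ almost everywhere in $X$.
\end{definition}
Such a strategy is improper in the strict sense of \cite{SV} for any set of models with these two properties, for instance for Gaussian models with distinct classes.
The following lemma extracts the mechanism of Example~\ref{exMean}.

\begin{lemma}\label{six}
Let $s_0$ consist of $n-2$ pairs, and let $a\ne c$ be signals that do not occur in $s_0$.
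Suppose that for both values of $y$ the strategy makes the following decisions, and keeps them under small displacements of the signals:
\begin{align}
&\text{decision } y \text{ at } c, &&\text{given } s_0+2(a,y);\label{h1}\\
&\text{decision } {-y} \text{ at } a, &&\text{given } s_0+(a,y)+(c,y).\label{h2}
\end{align}
Then the strategy is strongly improper.
\end{lemma}
\begin{proof}
Omitting the common term $s_0$, we have stable arrows
$$2(a,y)+(c,-y)\ \to\ 2(a,y)+(c,y)\ \to\ (a,y)+(a,-y)+(c,y).$$
The last collection is the midpoint of $2(a,+1)+(c,y)$ and $2(a,-1)+(c,y)$.
So the six collections form a stable trap.
The uniform distribution on its four extreme points is stationary, and
$$G(p)=\tfrac14\,p^{s_0}\big(p(c,+1)+p(c,-1)\big)\big(p(a,+1)-p(a,-1)\big)^2 .$$
Apply Theorem~\ref{dens}(i) with $A_x=B_x$ for $x\ne a$, and with $A_a$ running through the rational balls contained in $B_a$.
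Mix the resulting strategies with positive weights.
If the two densities differ almost everywhere, their integrals differ on one of these balls.
If they are also positive, the total gain is positive.
\end{proof}

Consider first equiprobable states whose signal densities belong to a family $p(x;\theta)$, the parameter being estimated separately for each state.
Put $\ell(x,\theta)=\log p(x;\theta)$.
We call the family \emph{regular at $x_0$} if
\begin{itemize}
\item $\theta$ ranges over an open set and $\ell$ is twice continuously differentiable;
\item for samples from a neighbourhood of $x_0$ the estimate exists, is unique and depends continuously on the sample;
\item at the estimate $\theta_0$ obtained from $x_0$ alone, $J=-\nabla^2_\theta\ell(x_0,\theta_0)$ is positive definite and $\nabla_x\nabla_\theta\ell(x_0,\theta_0)\ne0$.
\end{itemize}
Examples are Gaussian densities with known covariance, gamma densities with known shape, and location families whose log-density has a continuous negative definite Hessian.

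\begin{theorem}\label{ml}
Maximum likelihood learning is strongly improper in each of the following cases:
\begin{itemize}
\item[(a)] a family that is regular at some point, for all $n\ge4$;
\item[(b)] Gaussian states, each with its own unknown mean and its own unknown full or diagonal covariance, with known positive or estimated state probabilities, for all $n\ge4d+2$;
\item[(c)] logistic regression in dimension $d\ge2$, for all $n\ge2d+2$ without an intercept, and for all sufficiently large $n$ with an intercept.
\end{itemize}
\end{theorem}
\begin{proof}
We verify (\ref{h1}) and (\ref{h2}) by strict inequalities.
At the samples used the estimates are continuous, so the decisions survive small displacements.

(a) Put all elements of $s_0$ at $x_0$, with both states present.
Choose a direction $e$ in which the derivative $h$ of $\nabla_\theta\ell(\cdot,\theta_0)$ at $x_0$ is non-zero.
Since $\nabla_\theta\ell(x_0,\theta_0)=0$, we can fix $c=x_0+\delta e$ with $\delta>0$ so small that
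$$\big\langle\nabla_\theta\ell(c,\theta_0),J^{-1}h\big\rangle=\delta\langle h,J^{-1}h\rangle+o(\delta)>0 .$$
Let $a=x_0+\varepsilon e$. In both (\ref{h1}) and (\ref{h2}) the estimate for state $-y$ is $\theta_0$.

In (\ref{h1}), state $y$ has $m$ copies of $x_0$, say, and two copies of $a$.
By the implicit function theorem its estimate is $\theta_0+\frac{2\varepsilon}{m+2}J^{-1}h+o(\varepsilon)$.
For small $\varepsilon>0$ this gives a greater density at $c$ than $\theta_0$ does.

In (\ref{h2}) take first $\varepsilon=0$.
As $\nabla_\theta\ell(c,\theta_0)\ne0$, the estimate for state $y$ differs from $\theta_0$.
By uniqueness it gives a smaller density at $x_0$.
This inequality persists for small $\varepsilon$.

(b) Let $e_1,\dots,e_d$ be the standard basis.
Let $s_0$ contain the $2d$ signals $\pm e_j$ in each state, and put its remaining elements at the origin.
Take $a=ne_1$ and $c=\rho e_1$ with $\rho$ large.
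All estimated covariances are then diagonal and non-singular, and all estimated means lie on the first axis.

In (\ref{h1}), the variance of the first coordinate is at most $1$ for state $-y$.
For state $y$, which has both $-e_1$ and $ne_1$ among its signals, it is at least $(n+1)^2/(2n)>1$.
So state $y$ wins at $c$ for large $\rho$.
In (\ref{h2}), the estimated density of state $y$ tends to zero uniformly as $\rho\to\infty$, while that of state $-y$ at $a$ is a fixed positive number.
The state probabilities do not depend on $\rho$ and affect neither conclusion.

(c) Without an intercept, $\theta$ maximizes $-\sum_i\log(1+e^{-y_i\langle\theta,x_i\rangle})$ and the decision is the sign of $\langle\theta,x\rangle$.
Let $s_0$ contain each $e_j$ once in each state, and put its remaining elements at the origin with alternating states.
The log-likelihood is then strictly concave and tends to $-\infty$ at infinity, so its maximizer is unique and continuous.
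The contribution of $s_0$ to its $j$-th partial derivative is $-\tanh(\theta_j/2)$.

Let $c=e_1+2e_2$.
The estimate from $s_0+(c,y)$ is $y\theta^*$, where $\tanh(\theta^*_j/2)=c_j/(1+e^{\langle\theta^*,c\rangle})$.
Hence $\theta_1^*>0$ and
$$\tanh(\theta_2^*/2)=2\tanh(\theta_1^*/2)>\tanh\theta_1^*,$$
so that $\theta_2^*>2\theta_1^*$.
Choose $\kappa$ with $2<\kappa<\theta_2^*/\theta_1^*$, and let $a=\varepsilon(\kappa e_1-e_2)$.

In (\ref{h1}) the likelihood equations $\tanh(\theta_j/2)=2ya_j/(1+e^{y\langle\theta,a\rangle})$ give $\theta=2ya+o(\varepsilon)$.
So $\langle\theta,c\rangle=2y\varepsilon(\kappa-2)+o(\varepsilon)$ has sign $y$.
In (\ref{h2}) the estimate tends to $y\theta^*$ as $\varepsilon\to0$.
So $\langle\theta,a\rangle/\varepsilon$ tends to $y(\kappa\theta_1^*-\theta_2^*)$, which has sign $-y$.

With an intercept $\alpha$, keep these $a$ and $c$.
Up to a constant, each pair of opposite elements at the origin contributes $-2\log\cosh(\alpha/2)$ to the log-likelihood.
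The number of such pairs grows with $n$.
Hence the estimate of $\alpha$ tends to $0$, and that of $\theta$ tends to the estimate without an intercept.
The four strict inequalities therefore hold for large $n$.
\end{proof}

The next theorem shows that the effect is not tied to special families.
Let the states again be equiprobable and fitted separately.
Let $\theta$ range over a compact set, and let $\ell$ be infinitely differentiable.
Fix a finite sample $\beta$ of signals whose average log-likelihood $\bar\ell$ has a unique maximizer $\theta_0$.
Assume that $\theta_0$ is interior and that $J=-\nabla^2\bar\ell(\theta_0)$ is positive definite.
Put
$$g_x=J^{-1}\nabla_\theta\ell(x,\theta_0),\qquad H_x=\nabla_\theta^2\ell(x,\theta_0),\qquad \Gamma=\nabla^3\bar\ell(\theta_0),$$
\begin{align*}
D_1(a,c)&=\langle g_a,Jg_c\rangle,\\
D_2(a,c)&=H_c[g_a,g_c]+\tfrac12H_a[g_c,g_c]+\tfrac12\Gamma[g_a,g_c,g_c].
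\end{align*}

\begin{theorem}\label{generic}
Suppose that there are signals $a$ and $c_0$ such that $D_1(a,\cdot)$ takes both signs in every neighbourhood of $c_0$, and $D_2(a,c_0)\ne D_2(c_0,a)$.
Then maximum likelihood learning has a stable trap for all sufficiently large odd $n$.
\end{theorem}
\begin{proof}
Let $n=2m+1$.
Form a sample $\beta_m$ of $m$ signals from whole copies of $\beta$ and $k$ further copies of $a$, where $2\le k\le|\beta|+1$.
Its average log-likelihood tends to $\bar\ell$ with all derivatives.
So for large $m$ the estimates $\hat\theta$ below are unique and continuous in the signals.
Put
$$D(x,x')=\ell\big(x,\hat\theta(\beta_m+x')\big)-\ell\big(x,\hat\theta(\beta_m)\big).$$
With $J,g,H,\Gamma$ computed for $\beta_m$, the likelihood equation gives
\begin{multline*}
\hat\theta(\beta_m+x')-\hat\theta(\beta_m)\\
=\frac{g_{x'}}m+\frac{J^{-1}\big(H_{x'}g_{x'}+\frac12\Gamma[g_{x'},g_{x'},\cdot]\big)}{m^2}+O(m^{-3}).
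\end{multline*}
Consequently, $D=D_{1,m}/m+D_{2,m}/m^2+O(m^{-3})$ with $D_{i,m}\to D_i$, all uniformly on compact sets.
The function $D_{1,m}$ is symmetric.

Take a closed ball around $c_0$ on which $D_2(a,c)\ne D_2(c,a)$.
For large $m$, the difference $D(a,c)-D(c,a)$ has no zero in this ball.
The sum $D(a,c)+D(c,a)$ takes both signs there, and so vanishes at some $c$.
For this $c$ the numbers $D(a,c)$ and $D(c,a)$ have opposite signs, say $\sigma$ and $-\sigma$.

Let $s_0$ contain $\beta_m$ once in each state.
Given $s_0+(c,y)$, the decision at $a$ is $\sigma y$.
Given $s_0+(a,y)$, the decision at $c$ is $-\sigma y$.
Thus the four collections $s_0+(a,y)+(c,y')$ form a directed cycle of stable arrows.

Start from a collection of the cycle with $y=+1$.
It has at least two elements of each state at $a$.
One round of the cycle turns an arbitrary element at $a$ from $+1$ to $-1$, later turns an arbitrary one from $-1$ to $+1$, and restores the state at $c$.
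By stability this remains true after two of these elements are moved to a nearby point $a_1$ and two others to a different nearby point $a_2$.
Let $u^+$ and $u^-$ be the resulting collections that contain
$$2(a_1,+1)+2(a_2,-1)\qquad\text{and}\qquad 2(a_1,-1)+2(a_2,+1)$$
and agree otherwise.
One round leads from either of them to $\frac12(u^++u^-)$.
These three collections form a stable trap.
\end{proof}

The assumptions are mild.
The numbers $D_1(a,x)$, $x\in\beta$, sum to zero, so $D_1(a,\cdot)$ takes both signs unless it vanishes on $\beta$.
The theorem then says that admissibility for all $n$ requires the exact identity $D_2(a,c)=D_2(c,a)$ at every sign change, for every such $\beta$.
This gives a precise meaning to the words ``almost never'' in \cite{SV}.

\section{Kernel strategies}
The criterion also settles admissibility for a whole class of non-parametric methods.

\begin{definition}
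Let $K:X\times X\to\mathbb R$ be continuous and symmetric.
The kernel strategy decides by the sign of $\sum_iy_iK(x,x_i)$.
If this sum vanishes, it decides by the sign of $\sum_{i:\,x_i=x}y_i$.
If both vanish, the decision is arbitrary.
\end{definition}

\begin{theorem}\label{kernel}
If $K$ is positive semidefinite, the kernel strategy is admissible for the set of all distributions for every $n$.
If $K$ is strictly positive definite, it is also admissible for the set of distributions with densities.
If $K$ is not positive semidefinite, it is improper for both sets for all sufficiently large $n$.
\end{theorem}
\begin{proof}
For a collection $u$ put $w(x)=u(x,+1)-u(x,-1)$ and
$$V(u)=\sum_{x,x'}w(x)K(x,x')w(x').$$
Then $V(s+(x,+1))-V(s+(x,-1))=4\sum_iy_iK(x,x_i)$.
If $K$ is positive semidefinite, $V$ is convex and Corollary~\ref{convex} applies.

By continuity of $K$, the function $V$ does not decrease along limit arrows either.
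If $K$ is strictly positive definite, then $V(u)+\sum_x(u(x,+1)+u(x,-1))^2$ is a strictly convex potential for limit arrows, because they do not change the added term.
As in Proposition 3 they form no trap, and Theorem~\ref{dens}(ii) applies.

Let $K$ not be positive semidefinite.
Some matrix $\mathbf K=(K(a_i,a_j))_{i,j=1}^m$ with distinct $a_i$ has an eigenvector $v$ with a negative eigenvalue.
After deleting the points with $v_i=0$ we have
$$v_i(\mathbf Kv)_i<0\qquad\text{for all } i.$$
This condition is open and invariant under scaling.
So we may replace $v$ by a vector of even integers that satisfies it and has $|(\mathbf Kv)_i|>(2m+2)\kappa$ for all $i$, where $\kappa=\max_{i,j}|\mathbf K_{ij}|$.

Let $n+1\ge2\sum_i|v_i|$.
Put $2|v_i|$ elements at $a_i$, and let $w_i$ be the sum of their states.
Put the remaining elements at $a_1$, with fixed states whose sum is $0$ or $1$.
The collection $u(w)$ so obtained is an affine function of $w$.

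Let $\lambda$ decrease from $2$ to $1$, and let $w_i$ be $\lambda v_i$ rounded away from zero to an even integer.
Perform simultaneous jumps one at a time.
Each jump changes the state of one element at some $a_i$ from the sign of $v_i$ to the opposite sign.
At that moment $|w_j-\lambda v_j|\le2$ for all $j$.
So the kernel sum at $a_i$ over the other $n$ elements differs from $\lambda(\mathbf Kv)_i$ by at most $(2m+2)\kappa$, and its sign is opposite to that of $v_i$.
Hence every jump is a stable arrow, and a path leads from $u(2v)$ to $u(v)$.

In the same way a path leads from $u(-2v)$ to $u(-v)$.
These four collinear collections form a stable trap, and Theorem~\ref{dens}(i) applies.
\end{proof}

Thus the Gaussian and Laplace kernels give admissible strategies for every bandwidth and sample length.
The Epanechnikov kernel $(1-\|x-x'\|^2)_+$ does not, since its matrix at three collinear points with spacing $1/2$ has determinant $-1/8$.
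The window kernel is discontinuous, but Example~\ref{exWindow} exhibits a stable trap of the same four-point form.
Adding distant elements shows that the window strategy is improper in $\mathbb R^d$ for every $n\ge11$.
Related positivity conditions are known for quadratic loss, for linear estimates of a Gaussian mean \cite{Cohen} and for comparisons among kernel density estimates \cite{Cline}.
Theorem~\ref{kernel} concerns the probability of error, and the comparison is with all strategies on all distributions.

\section{Conclusion}
The paper answers the question of which supervised strategies can be improved on all models at once.
For the set of all distributions, and for any exponential family on a finite set, they are exactly the strategies that have a trap.
A trap is a finite object, and it yields a better strategy explicitly.

The answer also locates the flaw of maximum likelihood learning.
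The conventional decision
$$y^*\in\argmax_{y}\ p\big(x,y;\hat\theta\big),\qquad \hat\theta\in\argmax_\theta\prod_{i=1}^np(x_i,y_i;\theta),$$
is improper in the common models of Theorem~\ref{ml}, in some of them already for four learning examples.
The better strategy is no worse even when the assumed model is false.
On the other hand, the decision
$$y^*\in\argmax_{y}\ \max_\theta\ \tau(\theta)\,p(x,y;\theta)\prod_{i=1}^np(x_i,y_i;\theta)$$
is admissible for the set of all distributions when its ties are resolved as in Corollary~\ref{convex}.
Moreover, every admissible strategy has this form on each finite set of signals, with models and weights that may depend on the set and on $n$.
For a fixed finite set of models, maximizing over models and summing over them give different classes of strategies \cite{SV}.
For the sets of models considered here they give the same class, in the sense of (D) and (E).
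What matters is that the current object takes part in the choice of the model.

The results are limited to supervised samples and to the probability of error as the risk.
They establish that an improvement exists and do not claim that it is large; the gains constructed here can be very small.
How much an improper strategy can gain, and what replaces traps for other loss functions, remain open questions.

\end{document}
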